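# A Sharp Threshold for the Ratio of Primal to Dual Step Sizes in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd extended the primal-dual interior-point direction to continuous semi-infinite linear programming and left the choice of step size open. We show that convergence is governed by the ratio of the primal step size to the dual one. We consider feasible iterates, with a centering parameter at most a fixed fraction of the duality gap. For the index set $[0,1]^p$, $p\ge2$, we give a problem with affine data on which no choice of steps drives the gap to zero if this ratio stays below a constant less than $p$. Conversely, an explicit rule with any constant ratio $\kappa\ge p$ converges from every interior starting point on every problem with Lipschitz data. If $\kappa>p$, its iteration count is polynomial in the inverse accuracy and in a roughness parameter, uniformly over fine uniform grids. For periodic $C^2$ data and $p\ge3$, the threshold is $p/2$. Finally, for constant-ratio methods whose slacks grow by at most a bounded factor per step, two-variable examples force polynomial dependence on the mesh below the threshold and exponential dependence on the roughness at it.

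## 1. Introduction

This paper takes up two questions raised by Todd [14], who derived semi-infinite versions of several interior-point methods without analyzing their convergence. One is how to choose the step size in the primal-dual potential-reduction method. The other is whether the number $n$ of inequalities can be replaced in iteration bounds by a measure of the roughness of the data. We show that if the primal and dual variables share one step size, as in [14], then no choice works in general, even for affine data. Both questions have positive answers if the primal step is a large enough multiple of the dual step, and we find the smallest such multiple.

Let $T\subset\mathbb R^p$ be compact, with a probability measure $\lambda$ of full support. Integrals, inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_r$ refer to $\lambda$. Operations on functions are pointwise, and $|\cdot|$ is the Euclidean norm. Given $b\in\mathbb R^m$ and continuous $a:T\to\mathbb R^m$ and $\gamma:T\to\mathbb R$, with $\int aa^T$ nonsingular, we consider

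$$
\text{(SIP)}\qquad \min\ \langle\gamma,\xi\rangle,\qquad \int a\xi=b,\quad \xi\in C(T),\quad \xi\ge0,
$$

$$
\text{(SID)}\qquad \max\ b^Ty,\qquad \sigma:=\gamma-a^Ty\ge0.
$$

Lebesgue measure gives the problems of [14]. The uniform measure on $n$ points gives a finite linear program, with $x_j=\xi(t_j)/n$. The *$N$-grid* of a cube consists of the midpoints of its $N^p$ congruent subcubes.

Our results concern the feasible primal-dual iteration defined in section 2.

1. On $[0,1]^p$, $p\ge2$, the smallest bound on the step ratio that permits convergence for all Lipschitz problems with an interior starting point is exactly $p$. For periodic $C^2$ problems with $p\ge3$, it is exactly $p/2$. The negative halves allow variable ratios and arbitrary step sizes, and assume no neighborhood or merit function (Theorem 3.1 and Corollary 4.3).

2. Failure is not confined to special examples. If $p\ge5$, equal steps fail from every starting point on every periodic $C^2$ problem with $b\ne0$, a unique dual solution and nondegenerate contact points (Corollary 3.3).

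3. The threshold is visible in finite problems. Fix a bound on the factor by which a slack may grow in one step. There is a two-variable problem whose $n$-point discretizations, from a nearly central start, require $\Omega(n^{1/3})$ equal steps to reach a fixed accuracy. When the primal step is twice the dual step, $O(1)$ steps suffice (Theorem 5.1 and Corollary 5.2).

The closest earlier work is as follows. Powell [12] and Vanderbei [17] showed that dual projective and affine-scaling methods, with particular step rules, can converge to non-optimal points of a semi-infinite problem. Tunçel and Todd [16] bounded the number of iterations in terms of smoothness and accuracy for certain subclasses of problems. Todd and Ye [15] proved an $\Omega(n^{1/3})$ lower bound for a class of long-step methods on finite problems. The point of our third result is not this exponent, but that it arises from a single smooth problem and disappears when the ratio changes. Separate primal and dual step sizes have long been used in implementations [10], and have been shown compatible with global convergence [6, 7]. We know of no earlier result showing that they are necessary.

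Our proofs rest on the observation that steps of ratio $\kappa$ control $\xi\sigma^\kappa$ rather than $\xi\sigma$. The usual direction then behaves as though it came from an inverse-power barrier. Several surrounding ideas are borrowed:

- Integrability of reciprocal slacks is a known obstruction to the existence of logarithmic centers; see Borwein and Lewis [3].
- Schiela [13] showed that power barriers of high enough order keep Hölder continuous slacks positive; see also Azmi and De Marchi [2]. These authors change the barrier, whereas we keep the standard direction.
- In section 5 we position a central point by repeating constraints, as do Deza, Nematollahi and Terlaky [4]. We also count line segments in a thin region, as do Allamigeon et al. [1].

Section 2 describes the iteration. Section 3 shows that small ratios fail, and section 4 that large ratios succeed. Section 5 gives lower bounds on the number of iterations, and section 6 lists what remains open.

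## 2. Primal-dual algorithms

A feasible pair $(\xi,y)$ is *interior* if $\xi>0$ and $\sigma>0$. Its duality gap is $\Delta:=\langle\xi,\sigma\rangle=\langle\gamma,\xi\rangle-b^Ty$. If $z_*$ is the optimal value of (SID), then $b^Ty\le z_*\le\langle\gamma,\xi\rangle$.

Fix $\theta\in[0,1)$ throughout. At an interior pair, choose $\mu\in[0,\theta\Delta]$ and put

$$
d:=\Big[\int\xi\sigma^{-1}aa^T\Big]^{-1}\Big(b-\mu\int\sigma^{-1}a\Big),\qquad
\chi:=-\sigma^{-1}a^Td,\qquad
\zeta:=\mu\sigma^{-1}-\xi(1+\chi). \tag{1}
$$

Then $\int a\zeta=0$. The pair $(\zeta,d)$ is the direction (68) of [14], the limit of that used in [8, 11]. The potential-reduction direction of [14] with parameter $\tau>1$, which extends that of [9], is a positive multiple of the case $\mu=\Delta/\tau$. As in [14], integrals and maxima over $T$ are evaluated exactly.

A step with primal size $\alpha>0$ and dual size $\hat\alpha>0$ gives

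$$
\xi^+=\xi+\alpha\zeta,\qquad y^+=y+\hat\alpha d,\qquad \sigma^+=\sigma(1+\hat\alpha\chi). \tag{2}
$$

Its *ratio* is $\alpha/\hat\alpha$. A *run* is any sequence of interior pairs $(\xi_k,y^k)$ related in this way. The numbers $\mu_k,\alpha_k,\hat\alpha_k$ may be chosen with full knowledge of the problem. We write

$$
Y_0:=\{y \text{ feasible in (SID)}:\ b^Ty\ge z_*-\Delta_0\}.
$$

For $y\in Y_0$ we have $\langle\xi_0,\sigma\rangle=\langle\gamma,\xi_0\rangle-b^Ty\le2\Delta_0$. Since $y\mapsto\int|a^Ty|$ is a norm, $Y_0$ is compact.

When the ratio is a constant $\kappa$, the natural measure of progress is the weighted gap

$$
G:=\kappa^{-1}(\langle\gamma,\xi\rangle-z_*)+(z_*-b^Ty).
$$

For $\kappa\ge1$ it satisfies $\Delta/\kappa\le G\le\Delta$.

**Proposition 2.1.** *In a run of constant ratio $\kappa\ge1$, every step satisfies*

$$
G^+=G-\hat\alpha(\Delta-\mu)\le(1-(1-\theta)\hat\alpha)G. \tag{3}
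$$

*Consequently, for all $k$,*

$$
\alpha_k<\frac{\kappa}{1-\theta},\qquad \Delta_k\le\kappa\Delta_0,\qquad y^k\in Y_0,\qquad \langle\xi_k,\sigma_0\rangle\le(\kappa+1)\Delta_0 .
$$

**Proof.** From (1), $\langle\gamma,\zeta\rangle=\langle\sigma,\zeta\rangle=\mu-\Delta-\langle\xi\sigma,\chi\rangle$, while $b^Td=\int\xi a^Td=-\langle\xi\sigma,\chi\rangle$. Hence

$$
G^+-G=\hat\alpha(\langle\gamma,\zeta\rangle-b^Td)=\hat\alpha(\mu-\Delta),
$$

which gives (3). The bound on $\alpha_k$ follows from $G^+>0$, and the next two assertions from $G_k\le G_0\le\Delta_0$. Finally, $\langle\xi_k,\sigma_0\rangle=\langle\gamma,\xi_k\rangle-b^Ty^0\le\Delta_k+\Delta_0$. $\square$

Next we bound the change in the function $\omega:=\xi\sigma^\kappa$.

**Proposition 2.2.** *Let $\kappa\ge1$.*

*(i) Consider a step between interior pairs. If $\alpha=\kappa\hat\alpha$, or if $\alpha\le\kappa\hat\alpha$ and $\chi\le0$, then*

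$$
\omega^+\le e^{-\alpha}\omega+(1-e^{-\alpha})(1+\alpha)\,\mu\,(\sigma^+)^\kappa\sigma^{-1}. \tag{4}
$$

*(ii) The step sizes*

$$
\alpha=\frac1{4(1+\|\chi\|_\infty)^2},\qquad \hat\alpha=\frac\alpha\kappa \tag{5}
$$

*produce an interior pair with $\sigma^+\le2\sigma$ and $\omega^+\ge e^{-2\alpha}\omega$.*

**Proof.** By (1) and (2),

$$
\omega^+=(1-\alpha-\alpha\chi)(1+\hat\alpha\chi)^\kappa\,\omega+\alpha\mu(\sigma^+)^\kappa\sigma^{-1}.
$$

In (i), the inequality $1+x\le e^x$ shows that the coefficient of $\omega$ is at most $\exp(-\alpha+(\kappa\hat\alpha-\alpha)\chi)\le e^{-\alpha}$. The same inequality gives $\alpha\le(1+\alpha)(1-e^{-\alpha})$, and (4) follows.

In (ii), $\alpha(1+\|\chi\|_\infty)\le\frac14$, so $\xi^+\ge\frac34\xi$ and $\frac34\sigma\le\sigma^+\le\frac54\sigma$. By Bernoulli's inequality, the coefficient of $\omega$ is at least

$$
(1-\alpha-\alpha\chi)(1+\alpha\chi)=1-\alpha-\alpha^2\chi(1+\chi)\ge1-\tfrac54\alpha .
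$$

Since $\alpha\le\frac14$, this is at least $1-2\alpha+2\alpha^2\ge e^{-2\alpha}$. $\square$

Let $M$ bound $\|\sigma\|_\infty$ on $Y_0$. In a run of constant ratio $\kappa\ge1$, induction on (4) gives, for $1\le r\le\infty$,

$$
\|\omega_k\|_r\le\max\Big\{\|\omega_0\|_r,\ C_0\max_{j<k}\|\sigma_{j+1}/\sigma_j\|_r\Big\},
\qquad C_0:=\Big(1+\frac{\kappa}{1-\theta}\Big)\kappa\Delta_0M^{\kappa-1}. \tag{6}
$$

For $K\ge1$, we call a run *$K$-bounded* if $\sigma_{k+1}\le K\sigma_k$ for all $k$. This places no limit on how closely a step may approach the boundary. Runs using (5) are 2-bounded.

The condition also holds for any run of constant ratio $\kappa\ge1$ in which $\mu_k\le B\xi_k\sigma_k$ pointwise. Indeed, $\xi^+>0$ then gives $\alpha\chi<1+\alpha B$, so we can take $K=2+B/(1-\theta)$. This covers primal-dual affine scaling, where $B=0$. It also covers runs in the wide neighborhood $\xi\sigma\ge(1-\beta)\Delta$ of [11, 14], where $B=\theta/(1-\beta)$.

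## 3. Failure of small ratios

Our first example has one dual variable. Let $\gamma$ be continuous with $\min_T\gamma=0$, and consider

$$
\min\Big\{\langle\gamma,\xi\rangle:\ \int\xi=1,\ \xi\ge0\Big\},\qquad \max\{y:\ y\le\gamma\}. \tag{7}
$$

Both problems have value zero, and $(\xi,y)=(1,-1)$ is an interior pair.

**Theorem 3.1.** *Suppose $\kappa\ge1$ and $\int\gamma^{-\kappa}<\infty$. If a run for (7) has $\alpha_k\le\kappa\hat\alpha_k$ for all large $k$, then $\Delta_k$ does not tend to zero.*

**Proof.** Suppose $\Delta_k\to0$, so that $\mu_k\to0$. Every interior slack exceeds $\gamma$, and $\int\gamma^{-1}<\infty$. Hence there is a $k_0$ such that, for all $k\ge k_0$, the ratio is at most $\kappa$ and $\mu_k\int\sigma_k^{-1}\le\frac12$.

For these steps, (1) gives $d>0$. Thus $\chi<0$ and the slacks decrease. Since $1+\hat\alpha\chi>0$, we have $0<-\alpha\chi<\kappa$, and so

$$
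(1-\alpha)\xi\le\xi^+\le(1+\kappa-\alpha)\xi+\alpha\mu\sigma^{-1}. \tag{8}
$$

Integrating the second inequality gives $1\le1+\kappa-\alpha/2$, that is, $\alpha\le2\kappa$.

Suppose first that $\sum\alpha_k<\infty$. Choose $j\ge k_0$ with $\alpha_k<1$ for all $k\ge j$. By (8),

$$
\Delta_k\ge\langle\gamma,\xi_k\rangle\ge\langle\gamma,\xi_j\rangle\prod_{i\ge j}(1-\alpha_i)>0\qquad(k\ge j),
$$

contrary to $\Delta_k\to0$.

Suppose instead that $\sum\alpha_k=\infty$. By (4), for $k>j\ge k_0$,

$$
\|\omega_k\|_\infty\le\exp\Big(-\sum_{i=j}^{k-1}\alpha_i\Big)\|\omega_j\|_\infty+(1+2\kappa)\|\sigma_{k_0}\|_\infty^{\kappa-1}\sup_{i\ge j}\mu_i .
$$

Letting $k$ and then $j$ tend to infinity shows that $\|\omega_k\|_\infty\to0$. But then

$$
1=\int\xi_k=\int\omega_k\sigma_k^{-\kappa}\le\|\omega_k\|_\infty\int\gamma^{-\kappa}\to0,
$$

which is again a contradiction. $\square$

On $T=[0,1]^p$ with Lebesgue measure, the theorem applies to

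$$
\gamma(t)=\sum_i t_i\quad(1\le\kappa<p),\qquad\qquad \gamma(t)=\sum_i\sin^2(\pi t_i)\quad(1\le\kappa<p/2). \tag{9}
$$

In particular, no step-size rule makes the primal-dual methods of [14] close the gap when minimizing $\int(t_1+t_2)\xi$ over probability densities on the unit square.

For constant ratios, the obstruction extends to general problems.

**Theorem 3.2.** *Let $b\ne0$ and $\kappa\ge1$. Suppose that, for some $\eta>0$, $\int\sigma^{-r}$ is bounded over all strictly feasible $y$ with $b^Ty\ge z_*-\eta$. Then $\inf_k\Delta_k>0$*

*(i) for every run of constant ratio $\kappa$, if $r>\kappa+1$; and*

*(ii) for every $K$-bounded run of constant ratio $\kappa$, if $r>\kappa$.*

**Proof.** Suppose the infimum is zero. After discarding some initial iterates, we may assume $\Delta_0\le\eta$. By Proposition 2.1, both $\|\sigma_k\|_\infty$ and $\|\sigma_k^{-1}\|_r$ are bounded.

Inequality (6) now bounds $\|\omega_k\|_r$ in case (i) and $\|\omega_k\|_\infty$ in case (ii). Hölder's inequality applied to $\xi_k=\omega_k\sigma_k^{-\kappa}$ then bounds $\|\xi_k\|_s$, where $s=r/(\kappa+1)$ or $s=r/\kappa$ respectively. In both cases $s>1$.

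For any $\rho>0$, the Hölder and Markov inequalities give

$$
\int\xi_k\le\frac{\Delta_k}\rho+\|\xi_k\|_s\,\lambda\{\sigma_k<\rho\}^{1-1/s}\le\frac{\Delta_k}\rho+C\rho^{\,r(1-1/s)},
$$

with $C$ independent of $k$ and $\rho$. Hence $\inf_k\int\xi_k=0$. This contradicts $0<|b|\le\max_T|a|\int\xi_k$. $\square$

We call data on $[0,1]^p$ *periodic $C^2$* if they extend to $C^2$ functions on $\mathbb R^p$ with period one in each coordinate.

**Corollary 3.3.** *Let $T=[0,1]^p$ with Lebesgue measure, let the data be periodic $C^2$, and let $b\ne0$. Suppose (SID) has a unique solution $y^*$, whose slack has a positive definite Hessian at each of its zeros. Then a run of constant ratio $\kappa\ge1$ has $\inf_k\Delta_k>0$ if $\kappa<p/2-1$, or if $\kappa<p/2$ and the run is $K$-bounded.*

**Proof.** We work on the torus. The zeros are isolated, so we can surround them by finitely many small closed balls. There is a $c>0$ such that, for feasible $y$ near $y^*$, the slack is at least $c$ outside these balls and has Hessian at least $2cI$ inside them.

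If $t_y$ minimizes $\sigma$ over one of the balls, then $\sigma(t)\ge c|t-t_y|^2$ on that ball. Thus $\int\sigma^{-r}$ is bounded near $y^*$ for each $r<p/2$. Since $Y_0$ is compact, all feasible $y$ with value close enough to $z_*$ are near $y^*$. Now apply Theorem 3.2. $\square$

## 4. Convergence with large ratios

We now show that the ranges in (9) cannot be enlarged. We use rule (5), which requires no knowledge of the constants below. With $\mu=\theta\Delta$, it is invariant under duplication of constraints in the sense of [14].

We measure the roughness of a problem and its starting pair by a number $\Gamma\ge2$ such that

$$
\max_T|a|,\quad \|\gamma\|_\infty,\quad \Big\|\Big(\int aa^T\Big)^{-1}\Big\|,\quad \|\xi_0^{\pm1}\|_\infty,\quad \|\sigma_0^{\pm1}\|_\infty\ \le\ \Gamma . \tag{10}
$$

Smoothness enters through the following condition, for an exponent $q>0$:

$$
\lambda\{\sigma\le\min_T\sigma+\rho\}\ge\rho^q/\Gamma\qquad\text{for all }y\in Y_0,\ 0<\rho\le1. \tag{11}
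$$

**Theorem 4.1.** *Let $\kappa\ge1$ and $0<\varepsilon\le1$, and assume (10). For any choices $\mu_k\in[0,\theta\Delta_k]$, rule (5) reaches a pair with $\Delta\le\varepsilon$ within*

*(i) $(\Gamma/\varepsilon)^{C(1+1/(\kappa-q))}$ iterations, if (11) holds with $q<\kappa$;*

*(ii) $\exp((\Gamma/\varepsilon)^C)$ iterations, if (11) holds with $q=\kappa$;*

*(iii) $(\Gamma/\varepsilon)^Cn^{2/\kappa}$ iterations, if $\lambda$ is uniform on $n$ points.*

*Here $C$ depends only on $\theta$ and an upper bound for $\kappa$. In each case $\Delta_k\to0$.*

**Proof.** We write $P$ for a quantity of the form $(\Gamma/\varepsilon)^C$, where $C$ may change between occurrences. Suppose $\Delta_0,\dots,\Delta_k$ all exceed $\varepsilon$. Since $\Delta_0\le\Gamma^2$ and $G_k>\varepsilon/\kappa$, (3) gives

$$
\sum_{j<k}\alpha_j\le A:=\frac\kappa{1-\theta}\ln\frac{\kappa\Gamma^2}\varepsilon. \tag{12}
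$$

It therefore suffices to bound each step size below. Fix an iterate with index at most $k$, and drop the index. By Proposition 2.2(ii), $\omega\ge e^{-2A}\Gamma^{-\kappa-1}\ge1/P$. By Proposition 2.1, $\int\xi\le(\kappa+1)\Gamma^3$. Hence

$$
\int\sigma^{-\kappa}=\int\xi\omega^{-1}\le P. \tag{13}
$$

Next we bound the direction. For $w\in\mathbb R^m$, (10) gives $|w|^2\le\Gamma\int(a^Tw)^2\le\Gamma^2|w|\,\|a^Tw\|_1$, and so

$$
\|a^Tw\|_\infty\le\Gamma^3\|a^Tw\|_1. \tag{14}
$$

On $Y_0$ we have $\int\sigma\le2\Gamma^3$. Thus (14) with $w=y$ gives $\|\sigma\|_\infty\le P$, and consequently $\xi\sigma=\omega\sigma^{1-\kappa}\ge1/P$.

Since $\int a\zeta=0$, we have $\langle\zeta,\sigma\chi\rangle=0$, which says that $\int\xi\sigma\chi^2=\int(\mu-\xi\sigma)\chi$. By the Cauchy–Schwarz inequality,

$$
\int\xi\sigma\chi^2\le\int\frac{(\mu-\xi\sigma)^2}{\xi\sigma}\le\Delta+\mu^2\int(\xi\sigma)^{-1}\le P .
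$$

It follows that $\|\chi\|_2\le P$, and then (14) with $w=d$ gives $\|\sigma\chi\|_\infty\le P$. Put $\delta:=\min\{1,\min_T\sigma\}$. Then $\|\chi\|_\infty\le P/\delta$, so

$$
\alpha\ge\delta^2/P. \tag{15}
$$

It remains to bound $\delta$ below, and we may assume $\delta<\frac12$.

In case (i), (11) with $\rho=\delta$ gives $\int\sigma^{-\kappa}\ge(2\delta)^{-\kappa}\delta^q/\Gamma$. By (13), $\delta\ge P^{-1/(\kappa-q)}$.

In case (ii), (11) gives $\lambda\{\sigma\le s\}\ge(s/2)^\kappa/\Gamma$ for $2\delta\le s\le1$. Therefore

$$
\int\sigma^{-\kappa}\ge\kappa\int_{2\delta}^1\lambda\{\sigma\le s\}\,s^{-\kappa-1}\,ds\ge\frac\kappa{2^\kappa\Gamma}\ln\frac1{2\delta},
$$

and $\delta\ge e^{-P}$.

In case (iii), $\int\sigma^{-\kappa}\ge\delta^{-\kappa}/n$, and $\delta\ge(nP)^{-1/\kappa}$.

Combining these estimates with (12) and (15) proves the three bounds. Finally, $G_k$ decreases and $G_k\le\Delta_k\le\kappa G_k$, so $\Delta_k\to0$. $\square$

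The next proposition verifies (11) for a cube and all its grids at once.

**Proposition 4.2.** *Let $Q\subset\mathbb R^p$ be a cube. Let $T$ be $Q$ or one of its grids, with the uniform probability measure. Suppose that, for some $t_*\in Q$, $L\ge1$ and $s>0$,*

$$
\sigma(t_*)\le\sigma(t)\le\sigma(t_*)+L|t-t_*|^s\qquad(t\in Q).
$$

*Then $\lambda\{\sigma\le\min_T\sigma+\rho\}\ge c\rho^{p/s}$ for $0<\rho\le1$, where $c>0$ depends only on $Q$, $L$ and $s$.*

**Proof.** Let $h:=(\rho/L)^{1/s}\le1$. The set in question contains every point of $T$ within distance $h$ of $t_*$. The ball of radius $h/2$ about $t_*$ covers at least a fraction $c'h^p$ of $Q$. This settles the case $T=Q$.

For a grid whose subcubes have diameter at most $h$, every subcube meeting this ball has its midpoint in the set, and the same bound follows. If the diameter exceeds $h$, the minimizing grid point alone has measure $N^{-p}\ge(h/\operatorname{diam}Q)^p$. $\square$

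**Corollary 4.3.** *Let $T=[0,1]^p$ with Lebesgue measure, and let $(\xi_0,y^0)$ be interior. Put $q=p$ if the data are Lipschitz, or $q=p/2$ if they are periodic $C^2$. Then (10) and (11) hold with a single $\Gamma$ for this problem and for all its sufficiently fine grids, the latter started from $y^0$ and a vanishing correction of $\xi_0$. Hence rule (5) converges for every $\kappa\ge\max\{1,q\}$, with iteration bounds independent of the grid.*

**Proof.** Let $\int_N$ denote the average over the $N$-grid. Replace $\xi_0$ by $\xi_0+a^Tw_N$, where

$$
w_N:=\Big(\int_Naa^T\Big)^{-1}\Big(b-\int_Na\xi_0\Big)\to0 .
$$

For large $N$ this gives an interior pair, and (10) holds uniformly in $N$. As in the proof of Theorem 4.1, the sets $Y_0$ are then uniformly bounded. The corresponding slacks, viewed as functions on the whole cube, therefore have uniformly bounded Lipschitz constants or Hessians.

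Apply Proposition 4.2 with $t_*$ a minimizer over the cube. We take $s=1$ in the Lipschitz case. In the periodic case the gradient vanishes at $t_*$, and we take $s=2$. $\square$

Together with (9), this shows that the thresholds are exactly $p$ for Lipschitz data with $p\ge2$, and $p/2$ for periodic $C^2$ data with $p\ge3$.

## 5. Lower bounds on the number of iterations

The bounds of Theorem 4.1 deteriorate as $\kappa$ decreases to $q$. Here we show that such deterioration is unavoidable for $K$-bounded runs, and that below $q$ the number of iterations can grow as a power of $n$.

Let $T$ be the union of $R$ disjoint cubes in $\mathbb R^p$, each of volume $1/R$ and each identified affinely with $[-1,1]^p$. Denote the first cube by $T_1$, the second by $T_2$, and the union of the others by $T_3$. Consider

$$
\begin{aligned}
\max\ \ &-y_2\\
&y_2-2t_1y_1+|t|^2\ge0&&(t\in T_1),\\
&y_2-y_1+\tfrac3{16}\ge0&&(t\in T_2),\\
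&y_1+\tfrac14\ge0&&(t\in T_3).
\end{aligned} \tag{16}
$$

We discretize each cube by its $N$-grid, with $N\ge15$ odd, so that $n=RN^p$. We let $N=\infty$ stand for (16) itself. In all cases $t=0$ is an index in $T_1$, so $y=0$ is optimal and $z_*=0$. With $X_i:=\int_{T_i}\xi$, the primal equations are

$$
X_1+X_2=1,\qquad X_3=X_2+\int_{T_1}2t_1\xi. \tag{17}
$$

We start from $y^0:=(\frac12,\ \frac5{16}+\frac3{4R})^T$. Its slack is at least $\frac1{16}$ on $T_1$, equals $\frac3{4R}$ on $T_2$, and equals $\frac34$ on $T_3$. On $T_1$ we take $\xi_0:=3/(4\sigma_0)$, and on $T_2$ and $T_3$ we take the constants determined by (17).

Then $X_1\le12/R$ and $|X_3-1|\le36/R$. Hence $\xi_0\sigma_0=\frac34+O(1/R)$, uniformly in $t$ and $N$. For large $R$ the pair is therefore interior and nearly central, with $\xi_0\sigma_0\le\frac45$ and so $\Delta_0\le\frac45$.

Every $y\in Y_0$ has $0\le y_2\le\frac45$ and $y_1\ge-\frac14$. The constraint at $t=(1-1/N,0,\dots,0)$ gives $y_1\le1$. Put $\delta(y):=y_2-y_1^2$ and $t_*:=(y_1,0,\dots,0)$. Then, for $y\in Y_0$,

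$$
\sigma(t)=\delta(y)+|t-t_*|^2\quad\text{on }T_1,\qquad\quad -N^{-2}\le\delta(y)\le1. \tag{18}
$$

The lower bound holds because some index lies within $1/N$ of $t_*$.

We claim that (10) and (11) hold with $q=p/2$ and $\Gamma=O(R)$, where the implied constant depends only on $p$. The constraints on $T_2$ and $T_3$ give $\int aa^T\succeq I/(3R)$, and the other bounds in (10) are immediate. If the slack attains its minimum on $T_1$, then (11) follows from (18) and Proposition 4.2. Otherwise the minimum is attained on a set of measure at least $1/R$.

**Theorem 5.1.** *Let $p\ge1$ and $\kappa\ge1$. There are positive constants $c$ and $R_0$, depending only on $p$, $\kappa$ and $\theta$, with the following property. If $R\ge R_0K$, every $K$-bounded run of constant ratio $\kappa$ from the pair above needs at least $c\min\{N,\Psi\}$ iterations to achieve $b^Ty\ge z_*-\frac1{200}$, where*

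$$
\Psi:=\begin{cases}\infty,&\kappa<p/2,\\ \exp(cR/K),&\kappa=p/2,\\ (R/K)^{1/(2\kappa-p)},&\kappa>p/2.\end{cases}
$$

*If $N=\Psi=\infty$, this accuracy is never achieved.*

**Proof.** The constants $C_i$ below depend only on $p$, $\kappa$ and $\theta$. Join successive pairs by line segments. Shortening both parts of a step by the same factor preserves its ratio and the inequality $\sigma^+\le K\sigma$. Thus every point of this polygonal path is the last point of a $K$-bounded run of ratio $\kappa$. The slacks on $Y_0$ are bounded in terms of $p$, so (6) gives

$$
\xi\le C_1K\sigma^{-\kappa}\qquad\text{along the whole path}. \tag{19}
$$

We first show that, within the strip $\frac1{10}\le y_1\le\frac15$, the path stays close to the parabola $\delta(y)=0$. Consider a point of the path in the strip with $\delta:=\delta(y)>N^{-2}$. Its slack on $T_2$ is

$$
\delta+(y_1-\tfrac14)(y_1-\tfrac34)\ge\tfrac1{40}.
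$$

By (19), $X_2\le40^\kappa C_1K/R\le\frac12$ if $R_0$ is large. By (17), $X_1\ge\frac12$.

If $t'$ lies in the subcube with midpoint $t$, then $|t'-t|^2\le p/N^2\le p\delta$. Hence, by (18),

$$
\delta+|t'-t_*|^2\le(2p+1)\sigma(t).
$$

We can therefore bound the grid average of $\sigma^{-\kappa}$ by an integral. For $N=\infty$ this comparison is not needed. In either case (19) yields

$$
\frac12\le X_1\le\frac{C_2K}R\int_{[-2,2]^p}\frac{dw}{(\delta+|w|^2)^\kappa}
\le\frac{C_3K}R\times\begin{cases}1,&\kappa<p/2,\\ \ln(2/\delta),&\kappa=p/2,\\ \delta^{p/2-\kappa},&\kappa>p/2.\end{cases}
$$

The first case is impossible if $R_0>2C_3$. In the other two we obtain $\delta\le C_4\Psi^{-2}$, provided $c$ is small enough. Taking $C_4\ge1$ and using (18), we conclude that every point of the path in the strip satisfies

$$
|\delta(y)|\le\bar\delta:=C_4\min\{N,\Psi\}^{-2}. \tag{20}
$$

A point with the required accuracy has $y_1^2=y_2-\delta(y)\le\frac1{200}+\frac1{225}<\frac1{100}$. Since $y^0_1=\frac12$, the path must cross the strip to reach such a point. If $N=\Psi=\infty$ this is impossible, because interior points then have $\delta(y)>0$, contrary to (20).

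Otherwise, let $y'$ and $y''$ be points of a single segment that both lie in the strip. By (20),

$$
\tfrac14(y_1'-y_1'')^2=\delta\big(\tfrac12(y'+y'')\big)-\tfrac12\big(\delta(y')+\delta(y'')\big)\le2\bar\delta .
$$

Each segment thus covers at most $\sqrt{8\bar\delta}$ of the width of the strip. At least $1/(10\sqrt{8\bar\delta})$ segments are needed, which proves the theorem after decreasing $c$ if necessary. $\square$

Take $K=2$, $N=\infty$ and $p\ge2$, and recall that $\Gamma=O(R)$ and $q=p/2$. No 2-bounded rule of constant ratio can avoid exponential dependence on $\Gamma$ in Theorem 4.1(ii). Nor can such a rule reduce the exponent of $\Gamma$ in Theorem 4.1(i) below $1/(2(\kappa-q))$.

Fixing $R$ and letting $N$ grow gives the following consequence of Theorems 4.1(i) and 5.1.

**Corollary 5.2.** *Fix $\kappa\ge1$, $K\ge1$ and an integer $p>2\kappa$. There is a single problem (16) whose discretizations, started as above, have these properties:*

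*(i) every $K$-bounded run of constant ratio $\kappa$ needs $\Omega(n^{1/p})$ iterations to reach $\Delta\le\frac1{200}$;*

*(ii) rule (5) with any fixed ratio greater than $p/2$ needs $O(1)$ iterations.*

The case $\kappa=1$, $p=3$ is the comparison stated in the introduction.

We may also take $p=\lfloor2\kappa\rfloor+1$ and compare with Theorem 4.1(iii). For rule (5) with ratio $\kappa$, at accuracy $\frac1{200}$ and with a sufficiently large fixed $\Gamma$ in (10), the worst-case exponent of $n$ lies between $1/(2\kappa+1)$ and $2/\kappa$. In particular, no one ratio makes the rule mesh-independent for index sets of every dimension.

## 6. Concluding remarks

Invariance under duplication gives the primal-dual direction a semi-infinite limit. However, neither invariance nor smoothness of the data ensures that equal steps along this direction can converge. The primal density must concentrate near the contact points, and a step ratio $\kappa$ lets it grow essentially like $\sigma^{-\kappa}$. The threshold is the exponent at which this function ceases to be integrable. Above it, roughness does replace $n$ in a polynomial bound, as proposed in [14].

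Several questions remain. Rule (5) is conservative, and we do not claim that it decreases the usual potential function or stays in a fixed neighborhood of the central path. We have not determined the best dependence on $\varepsilon$, or the exact exponents in Theorem 4.1. We do not know whether $K$-boundedness can be dropped from Theorems 3.2(ii) and 5.1. Finally, our results concern the direction (1), and do not cover infeasible iterates or corrector terms such as those of [5]. It would be interesting to know whether the separate ratio tests used in practice produce ratios above the threshold on fine discretizations.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018), 140–178.

[2] B. Azmi and A. De Marchi, "Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints," arXiv:2609.13813 (2026).

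[3] J.M. Borwein and A.S. Lewis, "Partially-finite programming in $L_1$ and the existence of maximum entropy estimates," *SIAM Journal on Optimization* 3 (1993), 248–267.

[4] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008), 1–14.

[5] J. Gondzio, "Multiple centrality corrections in a primal-dual method for linear programming," *Computational Optimization and Applications* 6 (1996), 137–156.

[6] M. Kojima, N. Megiddo and S. Mizuno, "Theoretical convergence of large-step primal-dual interior point algorithms for linear programming," *Mathematical Programming* 59 (1993), 1–21.

[7] M. Kojima, N. Megiddo and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* 61 (1993), 263–280.

[8] M. Kojima, S. Mizuno and A. Yoshise, "A primal-dual interior point algorithm for linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989), pp. 29–47.

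[9] M. Kojima, S. Mizuno and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming* 50 (1991), 331–342.

[10] K.A. McShane, C.L. Monma and D.F. Shanno, "An implementation of a primal-dual interior point method for linear programming," *ORSA Journal on Computing* 1 (1989), 70–83.

[11] S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993), 964–981.

[12] M.J.D. Powell, "Karmarkar's algorithm: a view from nonlinear programming," *Bulletin of the Institute of Mathematics and its Applications* 26 (1990), 165–181.

[13] A. Schiela, "Barrier methods for optimal control problems with state constraints," *SIAM Journal on Optimization* 20 (2009), 1002–1031.

[14] M.J. Todd, "Interior-point algorithms for semi-infinite programming," *Mathematical Programming* 65 (1994), 217–245. Equation numbers refer to Technical Report 978, School of Operations Research and Industrial Engineering, Cornell University, revised 1992.

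[15] M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996), 233–252.

[16] L. Tunçel and M.J. Todd, "Asymptotic behavior of interior-point methods: a view from semi-infinite programming," *Mathematics of Operations Research* 21 (1996), 354–381.

[17] R.J. Vanderbei, "Affine-scaling trajectories associated with a semi-infinite linear program," *Mathematics of Operations Research* 20 (1995), 163–174.
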